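\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{fmbound}{First moment bound}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\mhat}{\hat{m}}
\newcommand{\chihat}{\hat{\chi}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\bA}{\vm{A}}
\newcommand{\bx}{\vm{x}}
\newcommand{\bw}{\vm{w}}
\newcommand{\be}{\vm{e}}
\newcommand{\bv}{\vm{v}}
\newcommand{\bd}{\vm{d}}
\newcommand{\bu}{\vm{u}}
\newcommand{\bt}{\vm{t}}
\newcommand{\bh}{\vm{h}}
\newcommand{\bg}{\vm{g}}
\newcommand{\bz}{\vm{z}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{First Moment Approach to Sparse Noise Denoising}
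\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The replica predictions of Vehkaper\"a, Kabashima and Chatterjee for
$\ell_1$ reconstruction of a sparse signal in sparse noise are proved by a
change of variables in the optimality conditions. The Jacobian is
essentially a squared Gaussian determinant, so its mean is a factorial. As
a result, the law of a slightly perturbed solution is dominated by product
measures up to a polynomial factor, and the replica equations become laws
of large numbers. The phase boundary and the mean square error are obtained
together. No Gaussian comparison inequality, minimax theorem or message
passing algorithm is used.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In compressive sampling, a sparse vector $\bx\in\R^N$ is estimated from
measurements $\vm{y}=\bA\bx+\bw\in\R^M$, where the matrix $\bA$ is known.
If only some of the measurements are corrupted, the noise $\bw$ is sparse
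as well. A natural estimate is then \cite{WM}
\begin{equation}
\hat{\bx}\in\argmin_{\bx'\in\R^N}
\big\{\|\vm{y}-\bA\bx'\|_1+\lambda\|\bx'\|_1\big\}.
\label{eq:est}
\end{equation}
For Gaussian $\bA$, the boundary of the perfect reconstruction phase and
the mean square error (MSE) beyond it were predicted in \cite{VKC} with the
non-rigorous replica method.

The established rigorous route to such results starts from Gordon's
comparison inequality \cite{Gordon}. Its two-sided version, the convex
Gaussian min-max theorem, is used in \cite{TAH} to express the error of a
general convex estimator through a min-max problem in four scalars,
provided that this problem has a unique minimizer. Existence and uniqueness
are treated in \cite{BK} by convex optimization in an infinite dimensional
space. The transition for exact recovery at a fixed $\lambda$ is located in
\cite{SCL}, following \cite{FM}, by a separate application of Gordon's
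inequality and Gaussian concentration. For the LASSO, the error can also be
found by analyzing a message passing algorithm \cite{BM}. This leaves two
questions about \eqref{eq:est}:
\begin{enumerate}
\item Can the \emph{phase boundary} be read directly from the optimality
conditions?
\item Does the same calculation give the \emph{MSE}, including the
solvability of the equations that describe it?
\end{enumerate}

Both answers are positive. The tool is the \emph{first moment}, or
Kac--Rice, method. It was applied to empirical risks in \cite{MBB}, and to
a nonsmooth risk in fixed dimension in \cite{WDJ}; expected face counts
\cite{Donoho} are an earlier use of first moments in compressive sampling.
The closest work in method is \cite{AMS}, which obtains exact asymptotics
for smooth convex losses. From there we take the plan of enlarging the set
of unknowns until the optimality conditions are linear in $\bA$, and then
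excluding atypical solutions by a first moment. The analysis in \cite{AMS}
needs the limiting spectrum of a random Hessian and a variational problem
over probability measures. Our observation is that for the piecewise linear
cost \eqref{eq:est} neither is needed. The first is replaced by the
identity $\E(\det\vm{G})^2=k!$ for a $k\times k$ standard Gaussian matrix,
and the second by completing a square. The argument is less general than
\cite{TAH,BK}, but the only results it quotes are two textbook tail bounds.

\section{Problem Formulation and Methods}
\label{sec:problem}

Fix $\lambda,\alpha,\sigma_x,\sigma_w>0$ and $\rho_x,\rho_w\in[0,1]$. We
leave out $\rho_x=\rho_w=0$, where trivially $\hat{\bx}=\bx=\vm{0}$. Let
$\bx$, $\bw$ and $\bA$ be independent, with independent and identically
distributed (IID) entries that are copies of
\[
X\sim(1-\rho_x)\delta_0+\rho_x\mathcal{N}(0,\sigma_x^2),\qquad
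W\sim(1-\rho_w)\delta_0+\rho_w\mathcal{N}(0,\sigma_w^2)
\]
and $\mathcal{N}(0,1/N)$, respectively. We let $N\to\infty$ with
$M/N\to\alpha$. The error $\hat{\be}=\hat{\bx}-\bx$ is any minimizer of
\[
F(\be)=\|\bw-\bA\be\|_1+\lambda\|\bx+\be\|_1 .
\]

Throughout, $N$ is large and $\|\cdot\|$ is the Euclidean or operator norm.
The positive constants $c,C$ depend only on the fixed parameters and may
change from line to line. A probability is called \emph{overwhelming} if it
is at least $1-\exp(-c\sqrt N)$. The two tail bounds are as follows.
\begin{itemize}
\item For a large enough constant $L$, we have $\|\bA\|\le L$ with
overwhelming probability \cite[Thm.~4.4.5]{Vershynin}.
\item (Bernstein.) Take at most $CN$ IID variables with
$|Y_i|\le C(1+H_i^2)$, where the $H_i$ are standard Gaussian. Their sum is
within $N^{3/4}$ of its mean with overwhelming probability
\cite[Thm.~2.8.1]{Vershynin}.
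\end{itemize}

\subsection{First Moment Method}

We first perturb the cost, so that its minimizers have a density. Set
$\epsilon=N^{-13}$ and $\gamma=\pm N^{-5}$. Let $\vm{\xi}\in\R^N$ and
$\vm{\zeta}\in\R^M$ have IID $\mathcal{N}(0,\epsilon^2)$ entries,
independent of everything else. For the two signs of $\gamma$, let
$\be_\pm$ minimize
\[
F_\gamma(\be)=\|\bw+\vm{\zeta}-\bA\be\|_1+\lambda\|\bx+\be\|_1
-\vm{\xi}\cdot\be+\tfrac{\gamma}{2}\|\be\|^2
\]
over the ball $\|\be\|\le N^2$. For large $L$, the event
\[
\Omega=\big\{\|\bA\|\le L,\quad \|\bx\|,\|\bw\|\le L\sqrt N,\quad
\|\vm{\xi}\|,\|\vm{\zeta}\|\le L\epsilon\sqrt N\big\}
\]
has overwhelming probability. On $\Omega$ we have
$F_\gamma(\be)=F(\be)+\frac{\gamma}{2}\|\be\|^2+o(N^{-10})$ uniformly in
the ball. Hence each of $\hat{\be},\be_+,\be_-$ satisfies
$F(\be)\le F(\vm{0})+1$, which implies
\begin{equation}
\|\be\|\le 2\|\bx\|_1+(\|\bw\|_1+1)/\lambda .
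\label{eq:crude}
\end{equation}
On $\Omega$ this is at most $CN$, so all three points are interior to the
ball. The inequalities $F_\gamma(\be_\pm)\le F_\gamma(\hat{\be})$ and
$F(\hat{\be})\le F(\be_\pm)$ now give
\begin{equation}
\|\be_+\|^2-N^{-5}\le\|\hat{\be}\|^2\le\|\be_-\|^2+N^{-5}
\label{eq:sandwich}
\end{equation}
for every minimizer $\hat{\be}$. It is therefore enough to study $\be_\pm$.

Since $F_\gamma$ is a convex function plus a smooth one, its interior
minimizers satisfy, for some $\bv\in\R^N$ and $\bd,\bu\in\R^M$,
\begin{gather}
v_j\in\lambda\,\partial|\cdot|(x_j+e_j),\qquad
u_i\in\partial|\cdot|(w_i+d_i)\qquad\text{for all }i,j,
\label{eq:graph}\\
\Phi:=(\bv+\gamma\be-\bA^\trans\bu,\ \bd+\bA\be)=(\vm{\xi},\vm{\zeta}).
\label{eq:kkt}
\end{gather}
Condition on $\bx$ and $\bw$. By \eqref{eq:graph}, each pair $(e_j,v_j)$ or
$(d_i,u_i)$ lies on a broken line with three pieces. The quadruples obeying
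\eqref{eq:graph} are thus parametrized bijectively by
$\bt=(\bv+\be,\bd+\bu)\in\R^{N+M}$.%
\footnote{This is Minty's parametrization \cite{Minty}. Changing variables
from the noise to an estimator and its subgradient is also the idea behind
estimator augmentation for the LASSO \cite{Zhou}.}
Put
\[
S=\{j:x_j+e_j\ne0\},\qquad T=\{i:|u_i|<1\},\qquad k=|T|,\qquad l=|S|-|T| .
\]
The space $\R^{N+M}$ splits into finitely many boxes on which $S,T$ are
constant and $\Phi$ is affine. On a box, the free coordinates are
$\be_S,\bv_{S^c},\bu_T,\bd_{T^c}$. The columns of $\Phi'$ that belong to
$\bv_{S^c}$ and $\bd_{T^c}$ are coordinate vectors. Removing them and
taking a Schur complement gives
\begin{equation}
|\det\Phi'(\bt)|
=\left|\det\begin{pmatrix}\gamma\vm{I}&-\bA_{TS}^\trans\\
\bA_{TS}&\vm{0}\end{pmatrix}\right|
=|\gamma|^{l}\det\big(\bA_{TS}\bA_{TS}^\trans\big),
\label{eq:jac}
\end{equation}
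which vanishes if $l<0$. Empty determinants are equal to one.

\begin{fmbound}
Let $\varphi_\epsilon$ be the density of $(\vm{\xi},\vm{\zeta})$, and let
$B\subset\R^{N+M}$ be a Borel set that may depend on $\bx,\bw$. Then
\begin{equation}
\Prob\big(\|\bA\|\le L\text{ and \eqref{eq:kkt} has a solution in }B
\bigm|\bx,\bw\big)\le\int_B J(\bt)\,\mathrm{d}\bt ,
\label{eq:fm}
\end{equation}
where
$J(\bt)=\E_{\bA}\big[\mathbf{1}\{\|\bA\|\le L\}\,|\det\Phi'(\bt)|\,
\varphi_\epsilon(\Phi(\bt))\big]$.
\end{fmbound}

Indeed, for fixed $\bA$ a solution in $B$ exists with probability
$\int_{\Phi(B)}\varphi_\epsilon$. Make an affine change of variables on
each box, noting that a box with zero Jacobian has a null image. Summing
over the boxes and averaging over $\bA$ gives \eqref{eq:fm}.

We state the results next. Section~\ref{sec:analysis} proves them by
bounding $J$.

\section{Results and Discussion}

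Let $H$ be standard Gaussian, $Q(z)=\Prob(H>z)$ and
$\clip_a(z)=\max\{-a,\min\{z,a\}\}$. As in \cite{VKC}, put
\[
s(z)=\frac{1-2Q(z)}{z^2}-\sqrt{\frac{2}{\pi z^2}}\exp\Big(-\frac{z^2}{2}\Big),
\qquad
r_\lambda(h)=\lambda\sqrt{\frac{h}{2\pi}}\exp\Big(-\frac{\lambda^2}{2h}\Big)
-(\lambda^2+h)Q\Big(\frac{\lambda}{\sqrt h}\Big).
\]
Integration by parts shows that
\begin{equation}
s(z)+2Q(z)=\E\clip_1(H/z)^2,\qquad
-2r_\lambda(h)=\E\big(\sqrt h\,|H|-\lambda\big)_+^2 .
\label{eq:integrals}
\end{equation}

\begin{proposition}
\label{prop:threshold}
The equations
\begin{align}
A&=\frac{\rho_x(\lambda^2+\chihat)-2(1-\rho_x)r_\lambda(\chihat)}
{\big[2(1-\rho_x)Q(\lambda/\sqrt{\chihat})+\rho_x\big]^2},
\label{eq:A}\\
\chihat&=\alpha(1-\rho_w)\big[s(1/\sqrt A)+2Q(1/\sqrt A)\big]+\alpha\rho_w
\label{eq:chihat0}
\end{align}
have exactly one positive solution $(A,\chihat)$. At this solution, let
\begin{equation}
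\Delta=\alpha(1-\rho_w)\big[1-2Q(1/\sqrt A)\big]
-2(1-\rho_x)Q\big(\lambda/\sqrt{\chihat}\big)-\rho_x .
\label{eq:Delta}
\end{equation}
Then $\|\hat{\bx}-\bx\|^2/N\to0$, almost surely and in mean, if and only if
$\Delta\ge0$. If $\Delta>0$, then $\bx$ is the unique minimizer in
\eqref{eq:est} with probability tending to one.
\end{proposition}

The critical condition $\Delta=0$ is the one in \cite[Prop.~1]{VKC}, and it
does not involve $\sigma_x$ or $\sigma_w$. This answers the first question
of Section~\ref{sec:intro}.

Reading it as a threshold in $\alpha$ calls for two corrections to
\cite{VKC}. Let $\mu^2$ be the numerator in \eqref{eq:A} and let
$\nu=1/\sqrt A$. Then $\Delta=\alpha(1-\rho_w)[1-2Q(\nu)]-\mu\nu$ and
$\alpha\rho_w\le\chihat\le\alpha$. Suppose that $\rho_x>0$ and $\rho_w<1$.
By uniqueness, $\Delta$ is continuous in $\alpha$. It is negative for
$\alpha\le\rho_x$, and it is positive for large $\alpha$ because
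$\nu\ge\rho_x/\sqrt{\lambda^2+\alpha}$. So a root $\alpha_{\mathrm c}$
exists, and when it is the only one, reconstruction is perfect exactly for
$\alpha\ge\alpha_{\mathrm c}$. The inequalities printed in \cite{VKC} point
the other way, although the discussion of its Fig.~1(b) has the right
direction.

Secondly, there can be several roots. Take $\lambda=1$, $\rho_x=10^{-8}$ and
$\rho_w=0.9$. At $\alpha=0.02$, the bound $\chihat\le0.02$ gives
$\mu,\nu<2\cdot10^{-4}$, so $\Delta/\nu>10^{-3}$. At $\alpha=0.9$, the
bound $\chihat\ge0.81$ gives $\mu>0.3$, so $\Delta/\nu<0.09-0.3<0$. This is
why we describe the phases by the sign of $\Delta$.

\begin{proposition}
\label{prop:mse}
Let $\Delta<0$. With the abbreviations
$h_1=\chihat+\sigma_x^2\mhat^2$, $z_0=\chi/\sqrt{\mse}$ and
$z_1=\chi/\sqrt{\mse+\sigma_w^2}$, the system
\begin{align}
\mse&=\rho_x\sigma_x^2-4\rho_x\sigma_x^2Q\big(\lambda/\sqrt{h_1}\big)
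-2\mhat^{-2}\big[(1-\rho_x)r_\lambda(\chihat)+\rho_xr_\lambda(h_1)\big],
\label{eq:mse}\\
\chihat&=\alpha(1-\rho_w)\big[s(z_0)+2Q(z_0)\big]
+\alpha\rho_w\big[s(z_1)+2Q(z_1)\big],
\label{eq:chihat}\\
\mhat\chi&=2(1-\rho_x)Q\big(\lambda/\sqrt{\chihat}\big)
+2\rho_xQ\big(\lambda/\sqrt{h_1}\big),
\label{eq:chi}\\
\mhat\chi&=\alpha(1-\rho_w)\big[1-2Q(z_0)\big]+\alpha\rho_w\big[1-2Q(z_1)\big]
\label{eq:mhat}
\end{align}
has exactly one positive solution $(\mse,\chihat,\mhat,\chi)$. For any
choice of minimizer in \eqref{eq:est}, $\|\hat{\bx}-\bx\|^2/N\to\mse$
almost surely and in mean.
\end{proposition}

These are the equations of \cite[Prop.~2]{VKC}, so the second question is
answered too. Each of them has a direct meaning in the proof. The first two
compute $\|\be\|^2/N$ and $\|\bu\|^2/N$. The last two compute $|S|/N$ and
$|T|/N$, which agree because $\bA_{TS}$ is nearly square.

\section{First Moment Analysis}
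\label{sec:analysis}

We bound $J$ by product densities, deduce approximate equations for
$\be_\pm$, and then identify their limits. To a point $\bt$ attach the
numbers
\[
\sigma_{\bt}^2=\|\be\|^2/N+\epsilon^2,\qquad
\tau_{\bt}^2=\|\bu\|^2/N+\epsilon^2 .
\]
Almost surely on $\Omega$, the points $\bt$ that correspond to $\be_\pm$
lie in
\[
K=\big\{\bt:\ l\ge0,\quad \sigma_{\bt}\le C\sqrt N,\quad
\|\bd\|\le C\sigma_{\bt}\sqrt N,\quad c\le\tau_{\bt}\le C\big\}.
\]
The first condition follows from \eqref{eq:jac} and \eqref{eq:fm}, the
second from \eqref{eq:crude}, and the third from $\bd=\vm{\zeta}-\bA\be$.
For the last one, \eqref{eq:kkt} gives $\|\bv\|\le L\|\bu\|+1$, while
$|T|\le|S|$ gives
$\|\bu\|^2\le M\le\|\bu\|^2+|S|\le\|\bu\|^2+\|\bv\|^2/\lambda^2$.

The value $\Phi(\bt)$ depends on $\bA$ only through $\bA\be$ and
$\bA^\trans\bu$. Conditioning on these vectors costs only a polynomial
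factor in the mean of a squared minor.

\begin{lemma}
\label{lem:det}
For fixed $\be,\bu$ and any $k\times k$ minor $m(\bA)$,
\[
\E\big[\mathbf{1}\{\|\bA\|\le L\}\,m(\bA)^2\bigm|\bA\be,\bA^\trans\bu\big]
\le CN^2\,k!\,N^{-k}.
\]
\end{lemma}

\begin{proof}
Let $\vm{P}_e,\vm{P}_u$ be the orthogonal projections on the spans of
$\be,\bu$. Write $\bA=\vm{B}+\vm{R}$, where
\[
\vm{B}=(\vm{I}-\vm{P}_u)\bA(\vm{I}-\vm{P}_e),\qquad
\vm{R}=\vm{P}_u\bA(\vm{I}-\vm{P}_e)+\bA\vm{P}_e .
\]
The matrix $\vm{B}$ and the two summands of $\vm{R}$ are independent and
centered. Knowing $\vm{R}$ is the same as knowing
$(\bA\be,\bA^\trans\bu)$. Moreover, $\vm{R}$ has rank at most two and
Frobenius norm at most $2\|\bA\|$. So it suffices to bound
$\E\,m(\vm{B}+\vm{R}_0)^2$ for a fixed $\vm{R}_0$ of rank at most two with
$\|\vm{R}_0\|_{\mathrm F}\le2L$.

When $\bu\bz^\trans$ or $\bz\be^\trans$ is added to a matrix, its minors
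change affinely in $\bz$. Averaging over the two summands of $\vm{R}$ in
turn therefore gives
$\E[m(\bA+\vm{R}_0)\mid\vm{B}]=m(\vm{B}+\vm{R}_0)$. Now expand
$m(\bA+\vm{R}_0)$ into products of a $j\times j$ minor of $\vm{R}_0$ and
the complementary minor of $\bA$. Only $j\le2$ contributes. Distinct minors
of $\bA$ are orthogonal, and a minor of order $n$ has second moment
$n!N^{-n}$. The squares of the $j\times j$ minors of $\vm{R}_0$ sum to at
most $\|\vm{R}_0\|_{\mathrm F}^{2j}$. By Jensen's inequality,
\[
\E\,m(\vm{B}+\vm{R}_0)^2\le\E\,m(\bA+\vm{R}_0)^2
\le\sum_{j=0}^{\min\{2,k\}}(2L)^{2j}\frac{(k-j)!}{N^{k-j}}
\le CN^2\frac{k!}{N^k}.\qedhere
\]
\end{proof}

We now introduce the product densities. For
$\theta=(\sigma,\tau,\mu,\nu)\in(0,\infty)^4$, put $\mhat=\mu/\sigma$ and
$\chi=\nu\sigma$. The map from $\bt$ to
\[
\bh=(\bv+\mhat\be)/\tau,\qquad \bg=(\bd+\chi\bu)/\sigma
\]
is a coordinatewise bijection of $\R^{N+M}$. If $(\bh,\bg)$ has the
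standard Gaussian density $\varphi$, then $\bt$ has the probability density
\begin{equation}
p_\theta(\bt)=\mhat^{k+l}\chi^{k}\,\tau^{-N}\sigma^{-M}\varphi(\bh,\bg).
\label{eq:ptheta}
\end{equation}
Let $\Theta$ be the set of all $\theta$ whose entries are integer powers of
$\exp(1/N)$ and satisfy
\[
\epsilon\le\sigma\le N,\qquad c\le\tau\le C,\qquad c/N\le\mu,\nu\le C,
\]
with constants supplied by the next proof. This set is deterministic and
has at most $N^5$ elements.

\begin{lemma}
\label{lem:dom}
For every $\bt\in K$ there is $\theta=\theta(\bt)\in\Theta$ such that
\[
J(\bt)\le N^C\,2^{-l}\,p_\theta(\bt),
\]
and such that $\sigma/\sigma_{\bt}-1$, $\tau/\tau_{\bt}-1$ and
$\mu\nu-k/N$ are all $O(1/N)$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det(\bA_{TS}\bA_{TS}^\trans)$ is a sum of
at most $N^l$ squared minors of order $k$. So \eqref{eq:jac} and
Lemma~\ref{lem:det} give
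\begin{equation}
J(\bt)\le CN^2\,N^{-4l}\,k!\,N^{-k}\;\E_{\bA}\varphi_\epsilon(\Phi(\bt)).
\label{eq:J1}
\end{equation}
The last factor is the density at $\bz=(\bv+\gamma\be,\bd)$ of the centered
Gaussian vector $(\vm{\xi}+\bA^\trans\bu,\ \vm{\zeta}-\bA\be)$. Its
covariance matrix satisfies
\begin{equation}
\vm{\Sigma}=\begin{pmatrix}\tau_{\bt}^2\vm{I}&-\be\bu^\trans/N\\
-\bu\be^\trans/N&\sigma_{\bt}^2\vm{I}\end{pmatrix},\qquad
\frac{\det\vm{\Sigma}}{\tau_{\bt}^{2N}\sigma_{\bt}^{2M}}
=1-\frac{\|\be\|^2\|\bu\|^2}{N^2\sigma_{\bt}^2\tau_{\bt}^2}
\ge\frac{\epsilon^2}{\tau_{\bt}^2}.
\label{eq:Sigma}
\end{equation}

To complete the square, take $a,b>0$ and put
$\bh_0=(\bv+\gamma\be+a\be)/\tau_{\bt}$ and
$\bg_0=(\bd+b\bu)/\sigma_{\bt}$. The inequality
$\bz^\trans\vm{\Sigma}^{-1}\bz\ge
2\vm{q}\cdot\bz-\vm{q}^\trans\vm{\Sigma}\vm{q}$, applied with
$\vm{q}=(\bh_0/\tau_{\bt},\bg_0/\sigma_{\bt})$, reads
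\begin{equation}
\bz^\trans\vm{\Sigma}^{-1}\bz\ge\|\bh_0\|^2+\|\bg_0\|^2-2Nab
+\frac2N\Big(\frac{\bh_0\cdot\be}{\tau_{\bt}}-Nb\Big)
\Big(\frac{\bg_0\cdot\bu}{\sigma_{\bt}}-Na\Big).
\label{eq:square}
\end{equation}
Choose $a$ and $b$ so that
\begin{equation}
Nab=k+1,\qquad
a\big(N\sigma_{\bt}^2+\|\be\|^2\big)-b\big(N\tau_{\bt}^2+\|\bu\|^2\big)
=\bu\cdot\bd-\be\cdot(\bv+\gamma\be).
\label{eq:ab}
\end{equation}
This is possible because, along the hyperbola $Nab=k+1$, the left side of
the second equation increases from $-\infty$ to $\infty$. That equation
says that $\tau_{\bt}^2$ times the first bracket in \eqref{eq:square}
equals $\sigma_{\bt}^2$ times the second. Their product is then nonnegative
and can be dropped.

On $K$, the right side of the second equation in \eqref{eq:ab} is
$O(N\sigma_{\bt})$. Thus $c_1a\sigma_{\bt}-c_2b/\sigma_{\bt}=O(1)$ for some
$c_1,c_2\in[c,C]$. Since also $1/N\le ab\le C$, we obtain
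\begin{equation}
c/N\le a\sigma_{\bt}\le C,\qquad c/N\le b/\sigma_{\bt}\le C .
\label{eq:abbounds}
\end{equation}
In particular, $a\ge cN^{-3/2}\ge2N^{-4}$. Stirling's formula gives
$k!\,N^{-k}\exp(k+1)\le C\sqrt N(ab)^k$. Combining these facts with
\eqref{eq:J1}--\eqref{eq:square} yields
\begin{equation}
J(\bt)\le N^C2^{-l}\,a^{k+l}b^k\,\tau_{\bt}^{-N}\sigma_{\bt}^{-M}
\varphi(\bh_0,\bg_0).
\label{eq:J2}
\end{equation}

This has the form \eqref{eq:ptheta}, and only rounding remains. Multiply
each of $\sigma_{\bt},\tau_{\bt},a,b$ by the factor in
$[\exp(1/N),\exp(2/N))$ that makes it an integer power of $\exp(1/N)$. Call
the results $\sigma,\tau,\mhat,\chi$. By \eqref{eq:abbounds}, they define
an element $\theta\in\Theta$ with the stated $O(1/N)$ properties. Also by
\eqref{eq:abbounds}, the vectors $(\mhat-a-\gamma)\be/\tau_{\bt}$ and
$(\chi-b)\bu/\sigma_{\bt}$ have norm at most $C/\sqrt N$. Using
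$(y+z)^2\le(1+1/N)y^2+(1+N)z^2$, we get
\[
\|\bh\|^2\le\exp(-2/N)\big(\|\bh_0\|+C/\sqrt N\big)^2\le\|\bh_0\|^2+C,
\]
and likewise $\|\bg\|^2\le\|\bg_0\|^2+C$. Finally, $a\le\mhat$,
$b\le\chi$ and $(\tau/\tau_{\bt})^N(\sigma/\sigma_{\bt})^M\le C$. So
\eqref{eq:J2} implies the claim.
\end{proof}

Under $p_\theta$, with $\bx$ and $\bw$ random again, the pairs
$(v_j,e_j/\sigma)$ and $(u_i,d_i/\sigma)$ are IID copies of $(V,Z)$ and
$(U,D)$, respectively. Solving \eqref{eq:graph} in terms of $(\bh,\bg)$
shows that
\begin{equation}
\begin{aligned}
V&=\clip_\lambda(\mu X/\sigma+\tau H),&\qquad Z&=(\tau H-V)/\mu,\\
U&=\clip_1\big((W/\sigma+G)/\nu\big),& D&=G-\nu U,
\end{aligned}
\label{eq:scalar}
\end{equation}
where $H,G$ are standard Gaussian and $X,W,H,G$ are independent. The means
of $|S|/N$ and $\alpha|T|/M$ are
\[
\kappa_x=\Prob\big(|\mu X/\sigma+\tau H|>\lambda\big),\qquad
\kappa_w=\alpha\,\Prob\big(|W/\sigma+G|<\nu\big).
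\]
Lemma~\ref{lem:dom} transfers the law of large numbers from $p_\theta$ to
the minimizers.

\begin{lemma}
\label{lem:approx}
With overwhelming probability, for each sign of $\gamma$ there is
$\theta\in\Theta$ with $\|\be_\pm\|^2/N+\epsilon^2=(1+o(1))\sigma^2$ and
\begin{equation}
\begin{aligned}
\mu^2\,\E Z^2&=\mu^2(1-\epsilon^2/\sigma^2)+o(1),&\qquad
\alpha\,\E U^2&=\tau^2+o(1),\\
\kappa_x&=\mu\nu+o(1),& \kappa_w&=\mu\nu+o(1).
\end{aligned}
\label{eq:approx}
\end{equation}
Every $o(1)$ here is bounded by $C(N^{-1/4}+|M/N-\alpha|)$.
\end{lemma}

\begin{proof}
Let $B_\theta$ be the set of $\bt$ for which one of the four sums
$\|\mhat\be\|^2$, $\|\bu\|^2$, $|S|$, $|T|$ is more than $N^{3/4}$ away
from its mean in the IID model above. The terms of the last three sums are
bounded, and $|\mhat e_j|\le\tau|h_j|+\lambda$. Bernstein's inequality
gives $\E_{\bx,\bw}\int_{B_\theta}p_\theta\le\exp(-c\sqrt N)$, uniformly
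over $\Theta$. Let $B$ consist of those $\bt\in K$ with $l>\sqrt N$ or
$\bt\in B_{\theta(\bt)}$. By Lemma~\ref{lem:dom},
\[
\E_{\bx,\bw}\int_BJ\le N^C\sum_{\theta\in\Theta}
\Big(2^{-\sqrt N}+\E_{\bx,\bw}\int_{B_\theta}p_\theta\Big)
\le\exp(-c\sqrt N).
\]
By \eqref{eq:fm}, the point $\bt$ corresponding to $\be_\pm$ lies in
$K\setminus B$ with overwhelming probability. Take $\theta=\theta(\bt)$.
By Lemma~\ref{lem:dom} and $0\le l\le\sqrt N$, the four sums divided by $N$
equal $\mu^2(1-\epsilon^2/\sigma^2)$, $\tau^2$, $\mu\nu$ and $\mu\nu$, up
to $O(N^{-1/2})$. Comparing them with their means gives \eqref{eq:approx}.
\end{proof}

It remains to study the scalar equations. Extend \eqref{eq:scalar} to
$\sigma\in[0,\infty]$ by the conventions $z/\infty=0$, $0/0=0$, and
$z/0=\pm\infty$ according to the sign of $z\ne0$. By dominated convergence,
$\E Z^2$, $\E U^2$, $\kappa_x$ and $\kappa_w$ are continuous on
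$[0,\infty]\times(0,\infty)^3$. On this set, consider the equations
\[
\text{(a) }\ \E Z^2=1,\qquad
\text{(b) }\ \alpha\,\E U^2=\tau^2,\qquad
\text{(c) }\ \kappa_x=\mu\nu,\qquad
\text{(d) }\ \kappa_w=\mu\nu .
\]

For $0<\sigma<\infty$, they are \eqref{eq:mse}--\eqref{eq:mhat} with
$\mse=\sigma^2$ and $\chihat=\tau^2$. For (b)--(d), this follows by
conditioning on whether $X$ or $W$ vanishes and using \eqref{eq:integrals}.
For (a), note that $\hat X=X+\sigma Z$ is the soft thresholding of
$\mhat X+\tau H$ at level $\lambda$, divided by $\mhat$. Gaussian
integration by parts gives
$\E X\hat X=2\rho_x\sigma_x^2Q(\lambda/\sqrt{h_1})$, and $\E\hat X^2$ is
the last term of \eqref{eq:mse}. So the right side of \eqref{eq:mse} is
$\E(\hat X-X)^2=\sigma^2\E Z^2$.

For $\sigma=0$, put $\chihat=\tau^2$ and $A=1/\nu^2$. Then (a) says that
$\mu^2$ is the numerator in \eqref{eq:A}. Given this, (c) is \eqref{eq:A},
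(b) is \eqref{eq:chihat0}, and $\kappa_w-\kappa_x$ is the right side of
\eqref{eq:Delta}.

We compare solutions as square integrable random variables. This viewpoint
is used in \cite{BK}; here the Cauchy--Schwarz inequality is all we need
from it.

\begin{lemma}
\label{lem:scalar}
\begin{enumerate}
\item[(i)] Equations (a)--(c) have exactly one solution $\theta_0$ with
$\sigma=0$.
\item[(ii)] Equations (a)--(d) have at most one solution with $\sigma>0$.
If it exists, then $\sigma<\infty$ and $\Delta<0$.
\item[(iii)] If some $\theta$ with $\sigma=0$ satisfies (b)--(d) and
$\E Z^2\le1$, then $\Delta\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider only parameters that satisfy (b), (c) and $\E Z^2\le1$, and put
$\delta=(\kappa_w-\kappa_x)/\nu$. Gaussian integration by parts gives
\begin{equation}
\E HZ=\tau\kappa_x/\mu=\tau\nu,\qquad
\alpha\,\E GU=\kappa_w/\nu=\mu+\delta .
\label{eq:stein}
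\end{equation}
For two such parameters, build \eqref{eq:scalar} from the same $X,W,H,G$
and set $\Pi_{12}=\E V_1Z_2+\alpha\,\E U_1D_2$. Substitute
$V_1=\tau_1H-\mu_1Z_1$ and $D_2=G-\nu_2U_2$. By \eqref{eq:stein} and the
Cauchy--Schwarz inequality,
\begin{equation}
\Pi_{12}=\delta_1+\mu_1\big(1-\E Z_1Z_2\big)
+\nu_2\big(\tau_1\tau_2-\alpha\,\E U_1U_2\big)\ge\delta_1 .
\label{eq:pair}
\end{equation}
In particular, $\Pi_{11}=\delta_1$ when $\theta_1$ satisfies (a).

If $\Pi_{12}=\delta_1=\delta_2$, then $\theta_1=\theta_2$. Indeed, equality
in \eqref{eq:pair} gives $Z_1=Z_2$ and $U_1/\tau_1=U_2/\tau_2$. Each
$|U_i|$ has essential supremum one, so $\tau_1=\tau_2$ and $U_1=U_2$. Then
\eqref{eq:stein} gives $\nu_1=\nu_2$ and $\mu_1=\mu_2$, whence $V_1=V_2$.
Since $X$ or $W$ is nonzero with positive probability, \eqref{eq:scalar}
forces $\sigma_1=\sigma_2$.

We also claim that
\begin{equation}
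\sigma_1=0\quad\Longrightarrow\quad\Pi_{12}\le\Pi_{22},
\quad\text{with strict inequality if }\sigma_2>0 .
\label{eq:sign}
\end{equation}
To see this, check that $(V_2-V_1)Z_2\ge0$ pointwise. If $X=0$ and
$Z_2\ne0$, then $V_2=\lambda\operatorname{sgn}Z_2$. If $X>0$, then
$V_1=\lambda$, and $V_2<\lambda$ implies $V_2\ge\tau_2H$, that is,
$Z_2\le0$. The case $X<0$ is symmetric. In the same way,
$(U_2-U_1)D_2\ge0$. When $\sigma_2>0$, the first product is positive if
$X>0$ and $H$ is sufficiently negative, and the second is positive if $W>0$
and $G$ is sufficiently negative. This proves \eqref{eq:sign}.

(i) Inserting \eqref{eq:A} into \eqref{eq:chihat0} gives a continuous
function of $\chihat>0$. It takes values in an interval $[c,\alpha]$,
because $A\ge\rho_x\lambda^2$ and $\rho_x+\rho_w>0$. So it has a fixed
point. For two solutions, \eqref{eq:pair} and \eqref{eq:sign} give
$\delta_1\le\Pi_{12}\le\delta_2\le\Pi_{21}\le\delta_1$, and hence they
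coincide. Note that $\delta_0=\Delta/\nu_0$.

(ii) Let $\theta_1$ be such a solution, so that $\Pi_{11}=\delta_1=0$. Then
$\delta_0\le\Pi_{01}<\Pi_{11}=0$. If $\sigma_1$ were infinite,
\eqref{eq:scalar} would give $\Pi_{11}=\lambda\E|Z_1|+\alpha\E|D_1|>0$,
which is impossible. Let $\theta_2$ be a second solution. We have
$V_i\in\lambda\,\partial|\cdot|(X+\sigma_iZ_i)$ and
$U_i\in\partial|\cdot|(W+\sigma_iD_i)$. Since subgradients are monotone,
\[
0\le\E(V_1-V_2)(\sigma_1Z_1-\sigma_2Z_2)
+\alpha\,\E(U_1-U_2)(\sigma_1D_1-\sigma_2D_2)
=-\sigma_2\Pi_{12}-\sigma_1\Pi_{21}.
\]
By \eqref{eq:pair}, $\Pi_{12}$ and $\Pi_{21}$ are nonnegative. So both
vanish, and $\theta_1=\theta_2$.

(iii) Calling this parameter $\theta_1$, we have
$0=\delta_1\le\Pi_{10}\le\Pi_{00}=\delta_0$.
\end{proof}

Now let $\theta_N\in\Theta$ be any deterministic sequence that satisfies
\eqref{eq:approx} with the error bound of Lemma~\ref{lem:approx}. Such
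sequences exist, because the event in that lemma is not empty. Since
$\kappa_x\ge Q(\lambda/\tau_N)\ge c$ and $\mu_N,\nu_N\le C$,
\eqref{eq:approx} keeps $\mu_N$ and $\nu_N$ away from zero. The sequence
thus stays in the compact set $[0,\infty]\times[c,C]^3$. By continuity,
every limit point satisfies (b)--(d) and, along the corresponding
subsequence,
\begin{equation}
\E Z^2=1-\lim\epsilon^2/\sigma_N^2\le1 .
\label{eq:limit}
\end{equation}
In particular, a limit point with $\sigma>0$ satisfies (a).

Suppose that $\Delta<0$. Lemma~\ref{lem:scalar}(iii) excludes limit points
with $\sigma=0$. Hence (a)--(d) have a solution with $\sigma>0$. By part
(ii) it is finite and unique, so $\sigma_N^2\to\mse$. The convergence is
uniform over the admissible $\theta_N$, because the sequence was arbitrary.
Lemma~\ref{lem:approx} and \eqref{eq:sandwich} show that, with overwhelming
probability, all minimizers satisfy $\|\hat{\be}\|^2/N=\mse+o(1)$. Almost
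sure convergence follows from the Borel--Cantelli lemma. By
\eqref{eq:crude}, which holds for $\hat{\be}$ also outside $\Omega$, we
have $\E\|\hat{\be}\|^4\le CN^4$. The exceptional event therefore
contributes $o(1)$ to the mean, by the Cauchy--Schwarz inequality. This
proves Proposition~\ref{prop:mse}.

For Proposition~\ref{prop:threshold}, unique solvability is
Lemma~\ref{lem:scalar}(i), and we have just seen that the error does not
vanish when $\Delta<0$. If $\Delta\ge0$, part (ii) excludes limit points
with $\sigma>0$. So $\sigma_N\to0$, and the preceding argument gives
$\|\hat{\be}\|^2/N\to0$ almost surely and in mean.

Finally, let $\Delta>0$. A limit point with $\E Z^2=1$ would equal
$\theta_0$, and (d) would give $\Delta=0$. So $\E Z^2<1$ at every limit
point, and \eqref{eq:limit} yields $\sigma_N\le C\epsilon$, again
uniformly. By Lemma~\ref{lem:approx} and \eqref{eq:sandwich}, all
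minimizers satisfy $\|\hat{\be}\|^2\le2N^{-5}$ with overwhelming
probability. With probability $1-O(1/N)$, the event $\Omega$ holds and all
nonzero entries of $\bx$ and $\bw$ exceed $(L+1)N^{-2}$ in absolute value.
Then $F(\be)-F(\vm{0})$ is positively homogeneous on the ball
$\|\be\|\le N^{-2}$. A nonzero minimizer could be stretched to norm
$N^{-2}$ without increasing $F$, contradicting
$\|\hat{\be}\|^2\le2N^{-5}$. Hence $\hat{\be}=\vm{0}$ is the only
minimizer, which completes the proof of Proposition~\ref{prop:threshold}.

\begin{thebibliography}{99}

\bibitem{WM}
J.~Wright and Y.~Ma, ``Dense error correction via $\ell_1$-minimization,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, 2010.

\bibitem{VKC}
M.~Vehkaper\"a, Y.~Kabashima, and S.~Chatterjee, ``Statistical mechanics
approach to sparse noise denoising,'' in \emph{Proc. EUSIPCO}, 2013,
arXiv:1303.4266.

\bibitem{Gordon}
Y.~Gordon, ``Some inequalities for Gaussian processes and applications,''
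\emph{Israel J. Math.}, vol.~50, 1985.

\bibitem{TAH}
C.~Thrampoulidis, E.~Abbasi, and B.~Hassibi, ``Precise error analysis of
regularized M-estimators in high dimensions,'' \emph{IEEE Trans. Inf.
Theory}, vol.~64, no.~8, 2018, arXiv:1601.06233.

\bibitem{BK}
P.~C. Bellec and T.~Koriyama, ``Existence of solutions to the nonlinear
equations characterizing the precise error of M-estimators,''
arXiv:2312.13254.

\bibitem{SCL}
Z.~Sun, W.~Cui, and Y.~Liu, ``Phase transitions in recovery of structured
signals from corrupted measurements,'' arXiv:2101.00599.

\bibitem{FM}
R.~Foygel and L.~Mackey, ``Corrupted sensing: Novel guarantees for
separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~60,
no.~2, 2014.

\bibitem{BM}
M.~Bayati and A.~Montanari, ``The LASSO risk for Gaussian matrices,''
\emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, 2012.

\bibitem{MBB}
A.~Maillard, G.~Ben~Arous, and G.~Biroli, ``Landscape complexity for the
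empirical risk of generalized linear models,'' arXiv:1912.02143.

\bibitem{WDJ}
P.~Wang, M.~D\'iaz, and L.~Jiang, ``Benign population landscapes do not
transfer to empirical risk minimization in nonsmooth optimization,''
arXiv:2611.01384.

\bibitem{Donoho}
D.~L. Donoho, ``High-dimensional centrally symmetric polytopes with
neighborliness proportional to dimension,'' \emph{Discrete Comput. Geom.},
vol.~35, 2006.

\bibitem{AMS}
K.~Asgari, A.~Montanari, and B.~Saeed, ``Local minima of the empirical risk
in high dimension: General theorems and convex examples,''
arXiv:2502.01953.

\bibitem{Vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}, 1st~ed. Cambridge
University Press, 2018.

\bibitem{Minty}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,''
\emph{Duke Math. J.}, vol.~29, 1962.

\bibitem{Zhou}
Q.~Zhou, ``Monte Carlo simulation for Lasso-type problems by estimator
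augmentation,'' \emph{J. Amer. Statist. Assoc.}, vol.~109, 2014,
arXiv:1401.4425.

\end{thebibliography}

\end{document}
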